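# The Price of Adversarial Robustness in Rademacher Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial Rademacher complexity can be bounded by standard worst-case Rademacher complexity times a factor due to the attack. We ask for the smallest valid factor. For bounded Lipschitz classes, unit-ball attacks in any norm on $\mathbb R^d$, and $n\ge d$ samples, it is $\Theta(\sqrt d\,\log(e+n/d))$. The lower bound holds for the excess risk of every proper learner on one fixed class, so an attack can destroy an $n^{-1/2}$ rate even when $d=1$. For attacks with $N$ perturbations, the factor is at most of order $\min\{\sqrt N,\sqrt n,\sqrt{\log N\log(e+n/\log N)}\}$. This is optimal outside a narrow window of $N$, and within a factor $\log\log n$ inside it. As a consequence, we obtain optimal attack factors for adversarially robust multi-task representation learning.

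## 1 Introduction

Adversarial training replaces the loss at each example by its maximum over a set of perturbations. A convenient analysis should reuse what is already known about the model without attacks, and charge separately for the adversary.

Watkins, Nguyen-Tang, Ullah and Arora [21] give such an analysis for multi-task representation learning (MTRL). They bound the Rademacher complexity of the adversarial loss class by the worst-case complexity of the standard loss class times a factor $\Lambda_{\mathcal A}$. For norm-bounded attacks in dimension $d$, with unit scale parameters, their factor has order

$$\sqrt d\,\log^{3/2}(n)\,\log(d\log n).$$

They conjecture that the dependence on $d$ should be $\sqrt d$, by appeal to a covering conjecture of Rudelson and Vershynin [15].

This factor is meant to measure the adversary, yet it grows with the sample size. We therefore ask: *what is the smallest valid factor, and can a fixed adversary really become more expensive as the data grow?* It can. For norm-bounded attacks the optimal factor has order

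$$\sqrt d\,\log(e+n/d).$$

For an adversary with $N$ perturbations, the optimal factor rises from $\sqrt{\log N}$ at $n\approx\log N$, through $\log N$ at $n=N$, to $\sqrt N$ at $n=N^N$, and then stays there.

Our contributions are the following.

1. We prove a contraction inequality for maxima that needs no assumption on the class (Theorem 2), together with lower bounds (Theorem 3). In particular, the best factor that does not depend on $n$ is $\Theta(\sqrt N)$.
2. For Lipschitz classes we prove the $\sqrt d$ dependence conjectured in [21], without the covering conjecture, and reduce $\log^{3/2}n$ to $\log(e+n/d)$ (Theorem 4).
3. For every norm we construct one class, with standard complexity $O(n^{-1/2})$, on which every proper learner pays the full factor (Theorem 5).
4. We obtain optimal source and target factors in MTRL with Lipschitz losses (Theorem 1).

### 1.1 Some core difficulties and techniques

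- A sup-norm cover of the inflated dataset pays for locating the worst perturbation at each of about $\log n$ scales. That location has entropy at most $\log N$ in total. We chain with mutual information, so that these payments telescope.
- The values of the maxima must also be described, and paying one bit per sampled value at every scale is too expensive. We charge most values to the standard class through the majorizing measure theorem, in metrics given by the evolving posterior of the maximizers. The remaining values are rare enough to encode directly.
- For the lower bound, many scales must contribute to the adversarial complexity while only a few contribute on any clean sample. We hide each scale at locations given by error-correcting encodings of the coarser scales.

### 1.2 Prior work

**Complexity of maxima.** The closest result is [21, Theorem 7], which builds on the dataset inflation of [13]. Related covering and fat-shattering arguments appear for finite attacks [3], multi-instance learning [16] and multi-output prediction [14]. General vector contraction inequalities [5, 10] give factors polynomial in $N$. Recent work [1] sharpens the scales in sup-norm covering bounds. We do not use such bounds, and we make no claim about the conjecture in [15]. Appendix A compares the rates.

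**Robust learning.** Montasser, Hanneke and Srebro [12] showed that proper robust learning can fail for a class of VC dimension one. One level of our construction is a version of their gadget. Our encoding of prefixes is in the spirit of tree codes [17]. Montasser [11] and Hanneke and Shaeiri [7] showed that improper learners based on bagging avoid the cost of the attack for VC classes. Our Lemma 6 is a weighted, real-valued form of the retained-versus-omitted argument in [7]. We use it to bound a uniform deviation, which their results do not control.

**Chaining.** Chaining with mutual information is due to [2], and the rate-distortion description of Gaussian suprema to [9]. Lemma 5 is a discrete version of these ideas. Our telescoping entropies are a form of predictive information [4]. Bounding a chaining functional by a fraction of itself follows van Handel [20].

## 2 Problem setup and preliminaries

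Logarithms are natural unless a base is shown, and $C,c>0$ denote absolute constants. Let $\mathcal G$ be a uniformly bounded class of real functions on a set $\mathcal Z$, not all zero. In applications $\mathcal G$ is a loss class and $z=(x,y)$.

**Adversarial attacks.** An attack assigns to each $z$ a nonempty set $\mathcal A(z)\subseteq\mathcal Z$. As in [21], it therefore stays in the domain. Write

$$g_{\mathcal A}(z)=\sup_{z'\in\mathcal A(z)}g(z'),\qquad \mathcal G_{\mathcal A}=\{g_{\mathcal A}:g\in\mathcal G\}.$$

The adversarial risk of $g$ under $P$ is $\mathbb E_Pg_{\mathcal A}$. A learner is *proper* if it returns a member of $\mathcal G$, possibly at random.

**Complexities.** For $S=(z_1,\dots,z_n)$ and independent uniform signs $\sigma_i$, let

$$\hat{\mathfrak R}(\mathcal G,S)=\mathbb E\sup_{g\in\mathcal G}\frac1n\sum_i\sigma_ig(z_i).$$

Let $|\hat{\mathfrak R}|(\mathcal G,S)$ be the same quantity with an absolute value around the sum. Writing $n$ in place of $S$ means taking the supremum over all samples of size $n$, with repetitions allowed.

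**Definition 1 (Price of robustness).** Set

$$\Lambda(\mathcal G,\mathcal A,n)=\frac{\hat{\mathfrak R}(\mathcal G_{\mathcal A},n)}{|\hat{\mathfrak R}|(\mathcal G,n)}.$$

Let $\Lambda(n,N)$ be its supremum over all classes and all attacks with $|\mathcal A(z)|\le N$ for every $z$.

The class of the two constants $\pm1$ shows that $\Lambda(n,N)\ge1$. For infinite attacks our bounds use

$$\Lambda^\star(n,d,\rho)=\sqrt{d\,\log(e+n/d)\,\log(e+\rho^2n/d)}.$$

**Assumption 1 (Lipschitz class, bounded attack).** For each $z$ there is a map $\pi$ from $\mathcal A(z)$ into a ball of radius $\Delta$ in a $d$-dimensional normed space such that

$$|g(z')-g(z'')|\le\kappa\|\pi(z')-\pi(z'')\|\qquad\text{for all }g\in\mathcal G,\ z',z''\in\mathcal A(z).$$

**Multi-task notation.** Following [21], $\mathcal H$ is a class of representations $\mathbb R^d\to\mathbb R^k$, and $\mathcal F,\mathcal F_0$ are classes of source and target predictors. There are $t$ source tasks with $n$ examples each, and $m$ target examples. The symbols $\mathcal L(\cdot)$ and $\mathcal L_{\mathcal A}(\cdot)$ denote the standard and adversarial loss classes. The complexity of $\mathcal L(\mathcal F^{\otimes t}(\mathcal H))$ averages over all $nt$ examples, using $f_j\circ h$ on task $j$.

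**Assumption 2 (Lipschitz MTRL).** The loss is bounded. The loss, the predictors and the representations are Lipschitz for fixed norms on $\mathbb R^d$ and $\mathbb R^k$, and $\kappa$ is the product of the three constants. Attacks preserve labels, and each attack set lies in a ball of radius $\Delta$.

## 3 Adversarial multi-task representation learning

Under robust task diversity, [21, Theorem 1] controls the excess transfer risk of two-stage adversarial training by two adversarial complexities. The following bounds can be substituted directly into that theorem.

**Theorem 1.** *Under Assumption 2, for every $h\in\mathcal H$,*

$$\begin{aligned}
\hat{\mathfrak R}(\mathcal L_{\mathcal A}(\mathcal F^{\otimes t}(\mathcal H)),n)&\le C\,\Lambda^\star(nt,d,\kappa\Delta/b_{\rm src})\;|\hat{\mathfrak R}|(\mathcal L(\mathcal F^{\otimes t}(\mathcal H)),n),\\
\hat{\mathfrak R}(\mathcal L_{\mathcal A}(\mathcal F_0\circ h),m)&\le C\,\Lambda^\star(m,k,\kappa\Delta/b_h)\;|\hat{\mathfrak R}|(\mathcal L(\mathcal F_0\circ h),m),
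\end{aligned}$$

*where $b_{\rm src},b_h>0$ are the suprema of the absolute loss over the respective classes.*

With unit scale parameters the two factors are $\sqrt d\log(e+nt/d)$ and $\sqrt k\log(e+m/k)$. Neither can be improved when $nt\ge d$ and $m\ge k$. To see this, take the class $\mathcal G$ of Theorem 5 and the loss $\min\{|u|,1\}$ of a prediction $u$. For the source, use $\mathcal H=\mathcal G$ with the identity predictor. For the target, use $\mathcal F_0=\mathcal G$ with the identity representation.

**Proof Sketch 1.** Append the task index to each example, as in [21], and apply Theorem 4. Allowing unequal task sizes costs a factor of two. For the target, measure the attack in representation space. See Appendix C.4.

## 4 Standard adversarial learning

### 4.1 Finite attacks

**Theorem 2.** *For all $n\ge1$ and $N\ge2$,*

$$\Lambda(n,N)\le C\min\left\{\sqrt N,\ \sqrt n,\ \sqrt{\log N\cdot\log\Big(e+\frac n{\log N}\Big)}\right\}.\tag{1}$$

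**Proof Sketch 2.** Let $f$ be the random function attaining the adversarial Rademacher supremum. At level $k$, reveal the maximizing perturbations of $f$ at $m_k$ random examples, with approximate values, where $m_k$ grows geometrically. A bagged posterior mean then predicts all the maxima. The cost of a revealed perturbation is only the decrease in its conditional entropy across nearby levels. These decreases total $O(\log N)$ over $L\approx\log(e+n/\log N)$ levels. Balancing information against error gives $\sqrt{L\log N}$. The proof is in Appendix C.2.

**Theorem 3.** *If $N\ge\log^2n$ or $N^N\le n$, then (1) can be reversed up to an absolute constant. In all other cases it can be reversed up to a factor $C\log\log(16n)$.*

Thus $\sup_n\Lambda(n,N)=\Theta(\sqrt N)$. Any bound that is polylogarithmic in the size of the attack must grow with the sample size.

**Proof Sketch 3.** The class has $L$ levels, each made of blocks of $B\approx\log N$ bits. The adversary can find every bit, which gives complexity $\sqrt{LB/n}$. A clean sample must guess where the bits are stored. By a list-decoding argument, its guesses are good for only a short list of prefixes. Once a function leaves that list, its remaining levels contribute $O(n^{-1/2})$ in total. See Appendix C.3.

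### 4.2 Norm-bounded attacks

**Theorem 4.** *Under Assumption 1, with $b=\sup_{g,z}|g(z)|$,*

$$\Lambda(\mathcal G,\mathcal A,n)\le C\,\Lambda^\star(n,d,\kappa\Delta/b).$$

**Theorem 5.** *There is an absolute constant $n_0$ with the following property. Fix any norm on $\mathbb R^d$, and let $\mathcal A(z)$ be the closed unit ball around $z$. There is a countable class $\mathcal G$ of $1$-Lipschitz functions $\mathbb R^d\to[0,1]$, with $\sup_{g,z}g(z)=1$, such that:*

1. *$|\hat{\mathfrak R}|(\mathcal G,n)\le6/\sqrt n$ for every $n$.*
2. *For every $n\ge\max\{d,n_0\}$ and every proper learner using $n$ examples, some distribution forces expected excess adversarial risk at least $c\sqrt{d/n}\,\log(e+n/d)$. The same lower bound holds for $\hat{\mathfrak R}(\mathcal G_{\mathcal A},n)$.*

Since $\Lambda^\star(n,d,1)=\sqrt d\log(e+n/d)$, the two theorems match in both parameters. On this class, adversarial training is minimax optimal among proper learners up to a constant.

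**Proof Sketch 4.** For Theorem 4, replace each attack set by a net and apply Theorem 2. For Theorem 5, realize the construction behind Theorem 3 by small Lipschitz bumps. With $L$ levels, a unit ball has room for $2^{Ld}$ bumps, so we can take $B\approx Ld$. See Appendices C.3 and C.4.

## 5 Conclusion

We determined the optimal factor between adversarial and standard worst-case Rademacher complexity for unit-ball attacks on Lipschitz classes. Its growth with the sample size is a statistical cost that proper learners cannot avoid. For finite attacks, a factor $\log\log n$ remains open when $N$ lies between about $\log n/\log\log n$ and $\log^2n$. Our lower bounds use specially built classes and do not cover improper learners. The optimal factor for the local complexities behind optimistic rates is also left open.

## A Technical comparisons to prior work

The table lists bounds on the price, up to constants, with unit scale parameters. In the first row, $\delta>0$ is arbitrary.

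| Result | $N$ perturbations | Unit balls in $\mathbb R^d$ |
|---|---|---|
| [5, Theorem 1] | $\sqrt N\log^{3/2+\delta}n$ | exponential in $d$ via a net |
| [21, Theorem 7] | $\sqrt{\log(nN)}\,\log n\,\log\log(nN)$ | $\sqrt d\log^{3/2}n\,\log(d\log n)$ |
| Theorems 2 and 4 | right side of (1) | $\sqrt d\log(e+n/d)$ |

The conjecture in [15] would remove the last factor in each entry of the second row, but would leave $\log^{3/2}n$ for balls.

Maurer's inequality [10] gives $\hat{\mathfrak R}(\mathcal G_{\mathcal A},n)\le\sqrt2N\,\hat{\mathfrak R}(\mathcal G,nN)$. This yields the factor $\sqrt N$ when the standard complexity decays at the square-root rate between $n$ and $nN$. Lemma 7 removes that condition.

## B Lemmas

Throughout, $\gamma$ is a standard Gaussian vector, and $H$ and $I$ denote entropy and mutual information. We use four known results.

**Lemma 1** ([8, 18]).

- We have $\mathbb E|\sum_ic_i\sigma_i|\ge\|c\|_2/\sqrt2$.
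- The function $c\mapsto\mathbb E\sup_f|\sum_i\sigma_ic_if(z_i)|$ is convex and nondecreasing in each $|c_i|$.
- An expected Rademacher supremum is at most $\sqrt{\pi/2}$ times its Gaussian counterpart.
- Increasing all $L_2$ increments of a finite centered Gaussian process cannot decrease its expected maximum (Sudakov–Fernique).

**Lemma 2** (Majorizing measures [19]). For a finite Euclidean set $T$, let $w(T)=\mathbb E\max_{x\in T}\langle\gamma,x\rangle$. There are sets $T_r\subseteq T$ with $|T_r|\le2^{2^r}$ such that $\sum_{r\ge0}2^{r/2}\operatorname{dist}(x,T_r)\le Cw(T)$ for every $x\in T$.

**Lemma 3** (cf. [22]). If $\xi$ is a standard Gaussian or Rademacher vector and $U$ takes finitely many values, then $\mathbb E\langle\xi,U\rangle\le\sqrt{2I(\xi;U)\,\mathbb E\|U\|^2}$.

This is the Donsker–Varadhan inequality for each value of $U$, followed by Cauchy–Schwarz.

**Lemma 4** (Gaussian channel). Let $Y=X+\gamma/s$, where $\gamma$ is independent of the square-integrable pair $(X,V)$. Then

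$$\frac{s^2}2\,\mathbb E\|X-\mathbb E[X\mid Y]\|^2\le I(X;Y)\le I(X;V)+\frac{s^2}2\,\mathbb E\|X-V\|^2.$$

The first inequality follows from the I-MMSE formula [6] and monotonicity of the error. The second is the Gaussian capacity bound conditional on $V$.

## C Proofs

The multi-task setting plays no role in C.1–C.3, so we reuse the letters $f,h,k,m,t$ there. For a measure $\mu$ on a finite set, $|\mu|$ is its mass and $\|v\|_\mu^2=\sum_z\mu(z)v(z)^2$.

### C.1 Structural results

For a Euclidean random vector $X$ with finitely many values, define

$$\mathcal E_X(s)=\inf_V\left\{\frac{I(X;V)}s+s\,\mathbb E\|X-V\|^2\right\}.$$

Quantizing $V$ shows that we may restrict the infimum to $V$ with finitely many values.

**Lemma 5.** *Let $s_k=s_0A^k$, with $s_0>0$ and $A\ge2$.*

*(a) If $X$ is a function of a standard Gaussian or Rademacher vector $\xi$, then for $M\ge1$,*

$$\mathbb E\langle\xi,X\rangle\le(1+A)\Big[s_0\mathbb E\|X\|^2+\sum_{k=1}^{M-1}\mathcal E_X(s_k)+\frac{H(X)}{s_M}\Big].$$

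*(b) For a finite Euclidean set $T$, there are maps $\pi_k:T\to T$ such that every random $X\in T$ satisfies*

$$\sum_{k\ge1}\Big[\frac{(H(\pi_kX)-2)_+}{s_k}+s_k\mathbb E\|X-\pi_kX\|^2\Big]\le Cw(T).$$

*The constant does not depend on $A$ or $s_0$.*

*Proof.* (a) Put $V_0=0$ and $V_M=X$. Choose near-minimizers $V_1,\dots,V_{M-1}$, independent of each other and of $\xi$ given $X$. Let $r_k=I(X;V_k)$ and $D_k=\mathbb E\|X-V_k\|^2$. Then $I(\xi;V_k,V_{k-1})\le r_k+r_{k-1}$, so Lemma 3 gives

$$\mathbb E\langle\xi,V_k-V_{k-1}\rangle\le2\sqrt{(r_k+r_{k-1})(D_k+D_{k-1})}\le\frac{r_k+r_{k-1}}{s_k}+s_k(D_k+D_{k-1}).$$

Sum over $k$.

(b) Use Lemma 2 and write $d_r=\operatorname{dist}(x,T_r)$. Let $r=r(k,x)$ be the least index with $s_kd_r\le2^{r/2}$, and let $\pi_kx$ be a nearest point of $T_r$. The index and the point have a prefix code of length $r+1+2^r$. Hence

$$H(\pi_kX)\le2+\mathbb E[2^{r+1}\mathbf 1\{r\ge1\}].$$

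Fix $x$ and $r$, and sum over those $k$ with $r(k,x)=r$. Geometric summation gives $\sum s_kd_r^2\le2\cdot2^{r/2}d_r$. If $r\ge1$, these $k$ also satisfy $s_kd_{r-1}>2^{(r-1)/2}$, so $\sum2^{r+1}/s_k\le8\cdot2^{(r-1)/2}d_{r-1}$. Sum over $r$ and take expectations. ∎

**Lemma 6 (Stability of bagging).** *Let $T$ be a finite class on a finite set. Suppose that*

$$\mathbb E\max_{f\in T}\Big|\sum_{a=1}^M\sigma_ac_af(z_a)\Big|\le K\|c\|_2\qquad\text{for all }c\text{ and }z_1,\dots,z_M.\tag{2}$$

*Choose any $u_S\in\operatorname{conv}T$ for $S\subseteq[M]$. Let $u^{+a}$ and $u^{-a}$ be their averages over the sets containing and omitting $a$. Then $\sum_a\|u^{+a}-u^{-a}\|_\infty^2\le4K^2$.*

*Proof.* Let $z_a$ attain the supremum norm, and put $c_a=(u^{+a}-u^{-a})(z_a)$. With $S(\sigma)=\{a:\sigma_a=1\}$,

$$\|c\|_2^2=2\,\mathbb E\sum_a\sigma_ac_au_{S(\sigma)}(z_a)\le2K\|c\|_2.\qquad∎$$

The next lemma passes from samples of size $n$ to arbitrary measures without a logarithmic loss.

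**Lemma 7.** *Let $T$ be a class on a finite set, with $|T|\le2^n$ and $|\hat{\mathfrak R}|(T,n)\le n^{-1/2}$. Then $\|f\|_\infty\le\sqrt2$ for $f\in T$, and every measure $\mu$ satisfies*

$$\mathbb E\max_{f\in T}\Big|\sum_z\sqrt{\mu(z)}\,\gamma_zf(z)\Big|\le C\sqrt{|\mu|}.\tag{3}$$

*Consequently, (2) holds for every $M$ with an absolute constant $K$.*

*Proof.* Repeating one point $n$ times and applying Lemma 1 gives $\|f\|_\infty\le\sqrt2$.

We first prove (2) for $M=n$ with $K=3$. Normalize $\|c\|_2^2=n$ and repeat $z_a$ exactly $\lceil c_a^2\rceil$ times. There are at most $2n$ points, so their expected unnormalized absolute supremum is at most $2\sqrt n$. The sum of the signs on the copies of $z_a$ is symmetric, with mean absolute value at least $|c_a|/\sqrt2$. Jensen's inequality and Lemma 1 prove the claim. Taking $c_a=|\gamma_a|$ also shows that $\{(f(z_a)/\sqrt n)_{a\le n}:f\in T\}$ has Gaussian width at most $3$.

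For (3), assume $|\mu|=1$. It suffices to bound the maximum without absolute values, since restoring them costs a factor $2$ and an additive $\sqrt2$. Let $f$ be the random maximizer and let $X=(\sqrt{\mu(z)}f(z))_z$.

Independently of $f$, draw $\mathbf z=(z_1,\dots,z_n)$ from $\mu^n$. Put $X_{\mathbf z}=(f(z_a)/\sqrt n)_a$ and $\bar{\mathcal E}(s)=\mathbb E_{\mathbf z}\mathcal E_{X_{\mathbf z}}(s)$. Lemma 5(b) gives $\sum_{k\ge1}\bar{\mathcal E}(2^k)\le C$.

Observe $y_a=f(z_a)+\sqrt n\,\gamma'_a/s$ with fresh Gaussian noise, and set $u_S=\mathbb E[f\mid(z_a,y_a)_{a\in S}]$. By Lemma 4, $I(f;\mathbf z,y)\le s\bar{\mathcal E}(s)$. Applying the same lemma to the coordinates in $S$ gives

$$\frac1n\sum_{a\in S}\mathbb E(f(z_a)-u_S(z_a))^2\le\frac{2\bar{\mathcal E}(s)}s.$$

Averaging over $S$ and using convexity, we get $\frac1n\sum_a\mathbb E(f(z_a)-u^{+a}(z_a))^2\le4\bar{\mathcal E}(s)/s$.

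The pair $(f,u^{-a})$ is independent of $z_a$. Exchangeability and Lemma 6 therefore yield

$$\mathbb E\|f-u^{-1}\|_\mu^2\le\frac{8\bar{\mathcal E}(s)}s+\frac{72}n.$$

Hence $\mathcal E_X(s)\le9\bar{\mathcal E}(s)+72s/n$. Apply Lemma 5(a) with $s_0=1$, $A=2$ and $n<2^M\le2n$. Since $H(X)\le n$, this proves (3).

For the last assertion, compare signs with Gaussians and take $\mu=\sum_ac_a^2\delta_{z_a}$. ∎

Now let $T$ be as in Lemma 7, on the domain $[n]\times[N]$, and let $f$ be a random element of $T$. Write $\phi_i(v)=\max_jv(i,j)$ and $\Phi=(\phi_i(f))_i$. Let $J_i(f)$ be the first maximizing index, and put $z_i=(i,J_i(f))$. On $\mathbb R^n$ use the norm $|x|^2=\frac1n\sum_ix_i^2$. Define

$$e_i(v)=\max\{\Phi_i-v(z_i),\ \phi_i(v)-\Phi_i\}.$$

This function is convex and $1$-Lipschitz in the supremum norm. Since $v(z_i)\le\phi_i(v)$, it bounds both $|v(z_i)-\Phi_i|$ and $|\phi_i(v)-\Phi_i|$.

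**Lemma 8.** *Let $Y$ and $y\in\mathbb R^n$ be random variables with finitely many values, jointly distributed with $f$. Draw uniform indices $i_1,\dots,i_m$, independent of each other and of $(f,Y,y)$. Set*

$$\xi_a=(z_{i_a},y_{i_a}),\qquad u=2^{-m}\sum_{S\subseteq[m]}\mathbb E[f\mid Y,\xi_S].$$

*Then $\frac1n\sum_i\mathbb Ee_i(u)^2\le4\,\mathbb E|y-\Phi|^2+C/m$.*

*Proof.* Add an independent index $i_0$, and define $u_S=\mathbb E[f\mid Y,\xi_S]$ for $S\subseteq\{0,\dots,m\}$. The quantity to bound is $\mathbb Ee_{i_0}(u^{-0})^2$.

Suppose $0\in S$, and let $f'$ be a conditionally independent copy of $f$ given $(Y,\xi_S)$. Then $J_{i_0}(f')=J_{i_0}(f)$, so $e_{i_0}(f')=|\phi_{i_0}(f')-\Phi_{i_0}|$. By convexity,

$$\mathbb Ee_{i_0}(u_S)^2\le\mathbb Ee_{i_0}(f')^2=2\,\mathbb E\operatorname{Var}(\Phi_{i_0}\mid Y,\xi_S)\le2\,\mathbb E|y-\Phi|^2.$$

The same bound holds for the average $u^{+0}$. Lemma 6 and exchangeability give $\mathbb E\|u^{+0}-u^{-0}\|_\infty^2\le C/m$. Combine the two estimates. ∎

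### C.2 Proof of Theorem 2

Fix a sample, and list each of its attack sets as $N$ points, repeating points if necessary. Restrict $\mathcal G$ to this array and take the closure. For each sign vector, choose a function $f=f_\sigma$ maximizing $\sum_i\sigma_i\phi_i(f)$. Let $T$ be the set of chosen functions.

Rescale so that $|\hat{\mathfrak R}|(\mathcal G,n)=n^{-1/2}$. Lemma 7 applies to $T$, and we must bound $n^{-1/2}\mathbb E\langle\sigma,\Phi\rangle$.

The bound $C\sqrt n$ follows from $|\Phi_i|\le\sqrt2$. For the bound $C\sqrt N$, note that

$$\sum_i(\phi_i(v)-\phi_i(v'))^2\le\sum_{i,j}(v(i,j)-v'(i,j))^2,$$

and apply Lemma 1 and then (3) with counting measure.

For the third bound, let $A\ge3$ be an integer to be chosen last. The constants $C$ below do not depend on $A$. Set

$$\lambda=\log N,\quad L=\lceil\log(e+n/\lambda)\rceil,\quad\theta=\sqrt{\lambda/L},\quad m_k=A^k,\quad s_k=\theta m_k.$$

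Our target is $R=\sqrt{\lambda L}=\theta L=\lambda/\theta$. Write $\mathcal E$ for $\mathcal E_\Phi$ in the norm $|\cdot|$.

Choose $V_1,\dots,V_L$, each with finitely many values, attaining $\sum_{k=1}^L\mathcal E(s_k)$ to within $\theta$. Take them independent of each other and of $\sigma$ given $\Phi$. Put $V_0=0$ and $V_{L+1}=\Phi$, and define

$$r_k=I(f;V_k)=I(\Phi;V_k),\qquad D_k=\mathbb E|\Phi-V_k|^2,\qquad\Gamma=\sum_{k=0}^{L+1}\Big(\frac{r_k}{s_k}+s_kD_k\Big).$$

The two end terms are at most $2\theta$ and $n/s_{L+1}\le R$. Thus

$$\Gamma\le\sum_{k=1}^L\mathcal E(s_k)+4R,\qquad n^{-1/2}\mathbb E\langle\sigma,\Phi\rangle\le(1+A)\Gamma,\tag{4}$$

where the second inequality is Lemma 5(a). We bound $\Gamma$ by constructing a competitor to each $V_k$.

**Step 1: Revealing maximizers.** A *fresh witness* is $z_i$ for a new independent uniform index $i$. Let $F_0$ be trivial. For $1\le k\le L+1$, let

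$$F_k=(F_{k-1},Q_k,V_k,Z_k),$$

where $Z_k$ consists of $m_k$ fresh witnesses and $Q_k$ is defined below.

Let $p_k$ be the conditional law of a fresh witness given $F_k$. With $\ell$ ranging over the powers of two in $[1,L]$, define the measures

$$\bar p_k=\max\Big\{\frac1{nN},p_0,\dots,p_k\Big\},\qquad q_k=\sum_\ell\sqrt\ell\;\bar p_{\ell\lfloor k/\ell\rfloor},\qquad\mu_k=q_k-q_{k-1}.$$

The maximum is pointwise, and terms with negative indices are zero. Apply Lemma 5(b) to $T$ in $L_2(\mu_t)$ to obtain maps $\pi_{t,k}$ determined by $F_t$. Set $Q_k=(\pi_{t,k}f)_{0\le t<k}$. This uses only $f$ and $F_{k-1}$, so the recursion is well defined.

Each $p_k(z)$ is a martingale in $[0,1/n]$. Integrating Doob's maximal inequality from $1/(nN)$ to $1/n$ gives $\mathbb E\bar p_L(z)\le1/(nN)+\lambda p_0(z)$. Hence $\mathbb E|\bar p_L|\le1+\lambda$.

Moreover, $\mu_t=\sum_{\ell\mid t}\sqrt\ell(\bar p_t-\bar p_{t-\ell})$. For each $\ell$, apply Cauchy–Schwarz to the at most $2L/\ell$ multiples of $\ell$ in $[0,L)$. This gives

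$$\sum_{t<L}\sqrt{|\mu_t|}\le\sum_\ell\ell^{1/4}\sqrt{\frac{2L}\ell|\bar p_L|}\le C\sqrt{L|\bar p_L|}.$$

Define

$$\hat f_k=\mathbb E[f\mid F_{k-1},Q_k],\qquad\alpha_k=H(Q_k\mid F_{k-1}),\qquad\beta_k=\mathbb E\|f-\hat f_k\|_{q_{k-1}}^2.$$

We have $\alpha_k\le\sum_{t<k}H(\pi_{t,k}f\mid F_t)$. Optimality of the conditional mean gives $\beta_k\le\sum_{t<k}\mathbb E\|f-\pi_{t,k}f\|_{\mu_t}^2$. Apply Lemma 5(b) conditionally on each $F_t$, and use (3), to obtain

$$\sum_{k=1}^L\Big(\frac{\alpha_k}{s_k}+s_k\beta_k\Big)\le\sum_{k\ge1}\frac{2k}{s_k}+C\sum_{t<L}\mathbb E\sqrt{|\mu_t|}\le CR.\tag{5}$$

**Step 2: Witnesses missed by these metrics.** For $1\le k\le L$, let

$$b_k(z)=\mathbf 1\{p_{k+1}(z)>2q_{k-1}(z)\}.$$

For a fresh witness $z$, put $\delta_k=\mathbb P(b_k(z)=1)$ and $\chi_k=H(b_k(z)\mid z,F_{k-1})$. We claim that

$$\sum_k\delta_k\le3\lambda,\qquad\sum_k\chi_k\le10\lambda.\tag{6}$$

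Fix $z$ and one parity of $k$. Let $k_1<\dots<k_v$ be the levels of that parity with $b_k(z)=1$. Put $k_0=-1$ and $\eta_j=k_j-k_{j-1}\ge2$.

Take the largest power of two $\ell\le\eta_j-1$. Then $\eta_j/2\le\ell\le L$ and $\ell\lfloor(k_j-1)/\ell\rfloor\ge k_{j-1}+1$. Therefore

$$\bar p_{k_j+1}(z)>2q_{k_j-1}(z)\ge\sqrt{2\eta_j}\;\bar p_{k_{j-1}+1}(z).$$

Since $\bar p_k(z)\in[1/(nN),1/n]$, we get $\prod_j(2\eta_j)\le N^2$. In particular $v\le\log_2N$, which proves the first claim.

The number of sequences satisfying this product bound is at most

$$N^4\sum_{v\ge0}\Big(\sum_{\eta\ge2}(2\eta)^{-2}\Big)^v\le2N^4.$$

The earlier bits $b_{k-2}(z),b_{k-4}(z),\dots$ are determined by $(z,F_{k-1})$. By the entropy chain rule, the $\chi_k$ of one parity sum to at most $\log(2N^4)\le5\lambda$. This proves (6).

**Step 3: An estimator at level $k$.** Fix $1\le k\le L$ and let $\tau_k^2=A/(\theta s_{k-1})$. Define $w_i$ and $y_i$ as follows.

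- If $b_k(z_i)=0$, put $w_i=0$ and $y_i=\hat f_k(z_i)$.
- If $b_k(z_i)=1$, let $w_i$ be $(\Phi_i-V_{k-1,i})/\tau_k$ rounded toward zero, and put $y_i=V_{k-1,i}+\tau_kw_i$.

The second case contributes at most $\tau_k^2\delta_k$ to $\mathbb E|y-\Phi|^2$.

For the first case, apply Lemma 8 with $Y=(F_{k-1},Q_k)$, the vector $V_{k+1}$, and the indices of $Z_{k+1}$. We obtain an $F_{k+1}$-measurable $u$ with

$$\frac1n\sum_i\mathbb E(u(z_i)-\Phi_i)^2\le4D_{k+1}+C/m_{k+1}.$$

Conditioning on $F_{k+1}$ also gives

$$\begin{aligned}
\frac1n\sum_i\mathbb E\big[(1-b_k(z_i))(u(z_i)-\hat f_k(z_i))^2\big]
&=\mathbb E\sum_zp_{k+1}(z)(1-b_k(z))(u(z)-\hat f_k(z))^2\\
&\le2\,\mathbb E\|u-\hat f_k\|_{q_{k-1}}^2\le2\beta_k.
\end{aligned}$$

The last step is Jensen's inequality. Indeed, $u$ averages conditional means of $f$ given variables that include $Y$, and $Y$ determines both $q_{k-1}$ and $\hat f_k$.

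Now draw $m_k$ new uniform indices $i_a$, and let

$$G_k=\big(F_{k-1},\,Q_k,\,(z_{i_a})_a,\,(b_k(z_{i_a}),w_{i_a})_a\big).$$

This determines every $y_{i_a}$. Apply Lemma 8 again, with these indices, the vector $y$ and trivial $Y$. Let $U$ be the vector of row maxima of the resulting estimator. Then $U$ is a function of $G_k$, and

$$\mathbb E|U-\Phi|^2\le C\big(\tau_k^2\delta_k+D_{k+1}+\beta_k+1/m_k\big).\tag{7}$$

**Step 4: Discarding irrelevant information.** Draw $V'_k$ from the conditional law of $U$ given $V_{k+1}$, independently of $f$ given $V_{k+1}$. The pairs $(V_{k+1},V'_k)$ and $(V_{k+1},U)$ have the same law. The triangle inequality and data processing give

$$\big(\mathbb E|V'_k-\Phi|^2\big)^{1/2}\le\big(\mathbb E|U-\Phi|^2\big)^{1/2}+2\sqrt{D_{k+1}},\qquad I(\Phi;V'_k)\le I(V_{k+1};G_k).$$

Use $s_k\tau_k^2=A^2/\theta$, $s_k=s_{k+1}/A$ and $s_k/m_k=\theta$. Equations (5)–(7) then imply

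$$\sum_{k=1}^Ls_k\,\mathbb E|V'_k-\Phi|^2\le CA^2R+C\Gamma/A.\tag{8}$$

To bound the information, let $h_l=H(z\mid F_l)$ for a fresh witness $z$. This sequence is nonincreasing, and $h_0-h_{L+1}\le\lambda$. Expand $I(V_{k+1};G_k)$ by the chain rule, in the order in which the components of $G_k$ are listed.

- Each $Q_l$, for $l\le k$, contributes at most $\alpha_l$.
- Each $V_l$, for $l<k$, contributes at most $H(V_l)-H(V_l\mid f)=r_l$, by conditional independence.
- Each witness in $Z_l$, for $l<k$, contributes $H(z\mid W)-H(z\mid W,V_{k+1})$, where $W$ denotes the preceding components. Its index is independent of $(f,W,V_{k+1})$, so $z$ may be taken fresh. Since $W$ contains $F_{l-1}$, and $F_{k+1}$ determines $(W,V_{k+1})$, the contribution is at most $h_{l-1}-h_{k+1}$.
- The $m_k$ new witnesses obey the same bound with $l=k$. Jointly with $(F_{k-1},Q_k,V_{k+1})$, they have the same law as $Z_k$.
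- Each pair $(b_k(z_i),w_i)$ contributes at most its entropy given $(z_i,F_{k-1})$. This is at most $\chi_k+\delta_k+D_{k-1}/\tau_k^2$. To see this, encode $w_i$ when $b_k(z_i)=1$ using probabilities proportional to $e^{-j^2}$ on $\mathbb Z$. Their normalizing constant is less than $e$, and $\mathbb Ew_i^2\le D_{k-1}/\tau_k^2$ for uniform $i$.

Consequently,

$$I(\Phi;V'_k)\le\sum_{l\le k}\alpha_l+\sum_{l<k}r_l+\sum_{l=1}^km_l(h_{l-1}-h_{k+1})+m_k\Big(\chi_k+\delta_k+\frac{D_{k-1}}{\tau_k^2}\Big).$$

Divide by $s_k$ and sum over $k$. The first term contributes at most $CR$, by (5). The second contributes at most $\Gamma/(A-1)$.

In the third term, fix the lag $j=k-l$. The entropy differences at that lag sum to at most $(j+2)\lambda$, because each one-step decrease is counted at most $j+2$ times. The total is at most $\theta^{-1}\sum_{j\ge0}A^{-j}(j+2)\lambda\le CR$.

The last term contributes at most $13R+\Gamma/A$, by (6) and the choice of $\tau_k$.

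Together with (4) and (8), these estimates give

$$\Gamma\le CA^2R+C\Gamma/A.$$

Since $\Gamma$ is finite, a sufficiently large absolute constant $A$ gives $\Gamma\le CR$. Equation (4) completes the proof. ∎

### C.3 Lower bounds

**The construction.** Fix integers $a\ge2$ and $L,B\ge1$, and a finite set $\mathcal T$ of positive integers containing $1$. We call its elements *lags*. Let $t(s)$ be the largest lag at most $s$, and put

$$\Sigma=\sum_{s=1}^La^{-t(s)},\qquad D_k=a^{2(L+k)},\qquad\epsilon_k=D_k^{-1/2}.$$

A parameter is $x=(x_1,\dots,x_L)$, where $x_k$ consists of $D_k$ blocks $x_{k,\beta}\in\{0,1\}^B$.

For a lag $t<k$, there are at most $4^{BD_ka^{-2t}}$ prefixes of length $k-t$. Encode them by words in $[Q_t]^{D_k}$, where $Q_t=\lceil e\,a^t4^{B/a^t}\rceil$, so that distinct prefixes have words agreeing in fewer than $a^{-t}D_k$ positions. A greedy choice works. Indeed, with $\rho=a^{-t}$, the fraction of words agreeing with a given word in at least $\rho D_k$ positions is at most

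$$\binom{D_k}{\rho D_k}Q_t^{-\rho D_k}\le\Big(\frac e{\rho Q_t}\Big)^{\rho D_k}\le4^{-BD_k\rho^2}.$$

For $t\ge k$, use a constant word. Combining the words over all lags gives $c_k(x)\in[Q]^{D_k}$, where $Q=\prod_tQ_t$. This word depends only on $x_1,\dots,x_{k-1}$.

A *clean point* is a tuple $(k,\beta,r,\varsigma)$ with $k\in[L]$, $\beta\in[D_k]$, $r\in[B]$ and $\varsigma\in\{0,1\}$. Its *sites* are the tuples $\omega=(k,\beta,r,\varsigma,c,v)$ with $c\in[Q]$ and $v\in\{0,1\}^B$. Their number is

$$N_0=2^BQ\le8^B\prod_{t\in\mathcal T}(4a^t).\tag{9}$$

Suppose the clean points lie in a domain carrying an attack and disjointly supported functions $\psi_\omega$ with values in $[0,1]$. Suppose also that, on the attack set of a clean point, $\psi_\omega$ has maximum $1$ if $\omega$ is one of its sites and vanishes otherwise. Define

$$g_x=\sum_{\omega=(k,\beta,r,\varsigma,c,v)}\epsilon_k\,\mathbf 1\{c=c_k(x)_\beta,\ v=x_{k,\beta},\ v_r\ne\varsigma\}\,\psi_\omega.$$

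Its adversarial loss at a clean point is

$$(g_x)_{\mathcal A}(k,\beta,r,\varsigma)=\epsilon_k\mathbf 1\{x_{k,\beta,r}\ne\varsigma\}.\tag{10}$$

**Lemma 9.** *The class $\{g_x\}$ has the following properties.*

*(a) On every sample of any size $n$,*

$$\Big(\mathbb E\max_x\Big|\sum_i\sigma_ig_x(z_i)\Big|^2\Big)^{1/2}\le(1+\sqrt{1+2\Sigma})\sqrt n.$$

*(b) If $n\ge LBa^{4L}$, every proper learner has expected excess adversarial risk at least $\frac1{16}\sqrt{LB/n}$ under some distribution on the clean points. The adversarial Rademacher complexity on some sample of $n$ clean points is at least $\frac1{32}\sqrt{LB/n}$.*

*Proof.* (a) Define

$$\zeta(k,\beta,c,v)=\sum_i\sigma_i\sum_{r}\sum_{\varsigma\ne v_r}\psi_{(k,\beta,r,\varsigma,c,v)}(z_i),\qquad W_k(\beta,c)=\Big(\sum_v\zeta(k,\beta,c,v)^2\Big)^{1/2}.$$

Disjointness gives $\sum_k\mathbb E\|W_k\|_2^2\le n$. It also shows that different levels involve disjoint sets of signs.

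The signed sum of $g_x$ equals $\sum_kS_k(x)$, where

$$S_k(x)=\epsilon_k\sum_\beta\zeta(k,\beta,c_k(x)_\beta,x_{k,\beta})$$

depends only on $x_1,\dots,x_k$. Let $\mathbf e_k(x)$ be the unit vector with entries $\epsilon_k\mathbf 1\{c=c_k(x)_\beta\}$, indexed by $(\beta,c)$. Then $|S_k(x)|\le\langle\mathbf e_k(x),W_k\rangle$. If $t<k$ is a lag and $x,x'$ have different prefixes of length $k-t$, then $0\le\langle\mathbf e_k(x),\mathbf e_k(x')\rangle\le a^{-t}$.

For a lag $t<k$, call a prefix of length $k-t$ *$(k,t)$-exceptional* if some extension $x$ satisfies

$$\langle\mathbf e_k(x),W_k\rangle^2>2a^{-t}\|W_k\|_2^2.$$

We count these prefixes as in the Johnson bound. Suppose there are $M\ge1$ of them, and choose one such extension of each. The Gram matrix of their unit vectors has norm at most $1+Ma^{-t}$. Hence $2Ma^{-t}<1+Ma^{-t}$, so $M<a^t$.

This list depends only on $W_k$, which is independent of the signs at earlier levels. For any fixed prefix, $\mathbb E(\sum_{l\le k-t}S_l)^2\le\epsilon_1^2n$. The expected sum of these squares, over all $(k,t)$ and all exceptional prefixes, is therefore at most

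$$La^L\epsilon_1^2n\le n.\tag{11}$$

Given $x$, let $k_0$ be the length of its longest exceptional prefix, or $0$ if there is none. By (11), the maximum over $x$ of $|\sum_{k\le k_0}S_k(x)|$ has $L_2$ norm at most $\sqrt n$.

At level $k_0+1$, use $|S_k(x)|\le\|W_k\|_2$. For $k\ge k_0+2$, take $t=t(k-k_0-1)$. The prefix of length $k-t>k_0$ is not exceptional, so $|S_k(x)|\le\sqrt{2a^{-t}}\|W_k\|_2$. Cauchy–Schwarz gives

$$\sum_{k>k_0}|S_k(x)|\le\sqrt{1+2\Sigma}\,\Big(\sum_k\|W_k\|_2^2\Big)^{1/2}.$$

This proves (a).

(b) We use Assouad's argument. Let $\delta_k=\frac14\sqrt{LBD_k/n}\le\frac14$. Under $P_x$, choose $k$ uniformly, then $(\beta,r)$ uniformly, and let $\varsigma=x_{k,\beta,r}$ with probability $(1+\delta_k)/2$. By (10), each incorrect bit at level $k$ adds $\epsilon_k\delta_k/(LBD_k)$ to the excess risk.

If $x$ and $x'$ differ in only one such bit, then

$$\mathrm{KL}(P_x^n\|P_{x'}^n)\le\frac{3n\delta_k^2}{LBD_k}=\frac3{16}.$$

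By Pinsker's inequality, the total variation distance is less than $1/2$. For uniformly random $x$, every learner therefore gets each bit wrong with probability at least $1/4$. Its average excess risk is at least

$$\frac1{4L}\sum_k\epsilon_k\delta_k=\frac1{16}\sqrt{LB/n}.$$

By symmetrization, empirical risk minimization has expected excess risk at most twice the expected adversarial Rademacher complexity. This gives the last assertion. ∎

**A choice of lags.** Take $a=2$ and

$$t_2=\lceil\log_2(2L)\rceil,\qquad t_1=\lceil\log_2(2t_2)\rceil,\qquad\mathcal T=\{1,\dots,t_1\}\cup\{t_2\}.$$

Then $\Sigma\le1+t_22^{-t_1}+L2^{-t_2}\le2$. Since $t_1^2=o(\log L)$, equation (9) gives

$$N_0\le C_18^BL^{3/2}\tag{12}$$

for an absolute constant $C_1$. With these lags, Lemma 9(b) applies whenever $n\ge B32^L$.

**Proof of Theorem 3.** Let the domain be the set of sites, and let $\psi_\omega$ be the indicator of $\omega$. Identify each clean point with one of its sites, and allow the attack to move among those sites. Lemma 9 gives $\Lambda(n,N_0)\ge c\sqrt{LB}$ whenever $\Sigma\le2$ and $n\ge LBa^{4L}$. We may assume that $N$ exceeds a large constant, because $\Lambda(n,N)\ge1$.

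Suppose $N^N\le n$. Choose $a=L=\lfloor N/32\rfloor$, $B=1$ and $\mathcal T=\{1\}$. Then $\Sigma=1$, $N_0\le32L\le N$ and $L^{4L+1}\le n$. Hence $\Lambda(n,N)\ge c\sqrt N$.

Suppose $N\ge\log^2n$ and $\log N\le n$. Use the lags leading to (12), with

$$B=\lfloor(\log N)/32\rfloor,\qquad L=\lfloor\log_{32}(n/B)\rfloor\ge1.$$

Since $L\le\log n\le\sqrt N$, equation (12) gives $N_0\le N$. Also $B32^L\le n$, and $LB\ge c\log N\log(e+n/\log N)$, as required. If instead $\log N>n$, reduce $N$ to $\lfloor e^n\rfloor$ to obtain the lower bound $c\sqrt n$.

In the remaining case, reduce $N$ to the largest $N'$ with $(N')^{N'}\le n$. This gives the lower bound $c\sqrt{\log n/\log\log n}$. Since $N<\log^2n$, the right side of (1) is at most $C\sqrt{\log n\log\log n}$. ∎

**Proof of Theorem 5.** Fix an integer $L_0\ge1$ such that $C_1L^{3/2}\le2^{L/2}$ for $L\ge L_0$. For each $L\ge L_0$ with $B=\lfloor dL/64^{L_0}\rfloor\ge1$, take the construction with the lags leading to (12). It has $N_0\le2^{Ld}$.

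Place the clean points of all these constructions in $\mathbb R^d$ at mutual distance at least $8$. By volume, a unit ball contains $2^{Ld}$ points at mutual distance at least $2^{-L}$. Place the sites of each clean point at such points in its attack ball. For a site at level $k$, put

$$\psi_\omega(z)=(1-\|z-\omega\|/\epsilon_k)_+.$$

These functions are positive on disjoint sets, because $\epsilon_k\le2^{-L-1}$. The resulting class $\mathcal G_L$ consists of $1$-Lipschitz functions and satisfies Lemma 9.

Let $E_L$ be its set of clean points. Define

$$\varphi_L(z)=\min\{1,(\operatorname{dist}(z,E_L)-2)_+\},\qquad\mathcal G=\bigcup_L\{g+\varphi_L:g\in\mathcal G_L\}.$$

The functions $g$ and $\varphi_L$ have disjoint supports. Thus every member of $\mathcal G$ is $1$-Lipschitz, takes values in $[0,1]$ and attains $1$.

The function $g+\varphi_L-1$ vanishes outside the $3$-neighborhood of $E_L$, and these neighborhoods are disjoint. If they contain $n_L$ sample points respectively, Lemma 9(a) gives

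$$\mathbb E\sup_{g\in\mathcal G}\Big|\sum_i\sigma_ig(z_i)\Big|\le\sqrt n+\Big(\sum_L(2+\sqrt5)^2n_L\Big)^{1/2}\le6\sqrt n.$$

Given $n\ge d$, choose $L=\max\{L_0,\lfloor\log_{64}(n/d)\rfloor\}$. Then $B32^L\le d\,64^{L-L_0}\le n$. If $B=0$, then both $d$ and $n/d$ are bounded by absolute constants, so $B\ge1$ once $n\ge n_0$.

On the attack balls around $E_L$, the function $\varphi_L$ vanishes, while every function from another construction equals $1$. Returning such a function cannot help a learner. Lemma 9(b) therefore applies to $\mathcal G$, and $\sqrt{LB}\ge c\sqrt d\log(e+n/d)$. ∎

### C.4 Lipschitz classes and multiple tasks

**Proof of Theorem 4.** Let $\epsilon=b\sqrt{d/n}$ and $\rho=\kappa\Delta/b$. For each $z$, choose a maximal $(\epsilon/\kappa)$-separated subset of $\pi(\mathcal A(z))$, and keep one preimage of each point. By volume, the number of retained points is at most

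$$(1+2\rho\sqrt{n/d})^d\le e^\lambda,\qquad\text{where }\lambda=d\log(e+\rho^2n/d)\ge d.$$

Restricting the attack to these points changes each $g_{\mathcal A}$ by at most $\epsilon$. By Lemma 1, $\epsilon\le\sqrt{2d}\,|\hat{\mathfrak R}|(\mathcal G,n)$. The function $\lambda\log(e+n/\lambda)$ is increasing in $\lambda$, so Theorem 2 yields

$$\Lambda(\mathcal G,\mathcal A,n)\le\sqrt{2d}+C\sqrt{\lambda\log(e+n/\lambda)}\le C\Lambda^\star(n,d,\rho).\qquad∎$$

**Proof of Theorem 1.** Write $\ell$ for the loss. For the target, Assumption 1 holds in dimension $k$ with $\pi(x,y)=h(x)$. The product of its Lipschitz constant and radius is at most $\kappa\Delta$. Apply Theorem 4.

For the source, let $\widetilde{\mathcal G}$ consist of the functions $(x,y,j)\mapsto\ell(f_j(h(x)),y)$, and let attacks preserve $(y,j)$. Theorem 4 applies in dimension $d$ with $nt$ examples. It remains to show that

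$$|\hat{\mathfrak R}|(\widetilde{\mathcal G},nt)\le2\,|\hat{\mathfrak R}|(\mathcal L(\mathcal F^{\otimes t}(\mathcal H)),n).$$

Given any $nt$ indexed examples, split the examples of each task into groups of size at most $n$, using at most $2t$ groups in total. Allowing each group its own predictor can only increase the supremum. Divide the groups into two batches of at most $t$, and take separate suprema over the batches. Finally, pad each batch to $t$ groups of exactly $n$ examples. By Lemma 1, padding cannot decrease its expected supremum. This proves the inequality. ∎
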